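# One-Peer Graphs are Provably Order-Optimal for Decentralized Training on Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized SGD saves communication by averaging over few neighbors, and pays for this with extra iterations. Ying et al. found that on the exponential graph, one neighbor per iteration gives the same rate bound as all $\log_2 n$ neighbors. Their proof depends on the binary structure of that graph. It leaves open whether one neighbor suffices elsewhere, and whether other weights would be faster.

We settle both questions up to absolute constants. On every connected network, a deterministic periodic sequence of symmetric one-peer graphs has the same order of consensus time as the best sequence of doubly stochastic weights of any degree, whether static, time-varying or random. This optimal time is $\Theta(\kappa)$, where $\kappa$ is the value of a semidefinite program, and the sequence can be found in randomized polynomial time. In terms of the vertex expansion $\Psi$, the optimal time lies between $\Omega(1/\Psi)$ and $O(\sqrt{\log n}/\Psi)$, and the exponential graph attains the upper end. Whenever $\kappa>2$, the best transient iteration complexity of decentralized SGD with heterogeneous data, over all weight sequences, is $\Theta(n^3\kappa^4)$, and one peer attains it. One-peer graphs also achieve exact averaging on every network within a factor $O(\log n)$ of the shortest possible length.

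## 1 Introduction

In decentralized SGD (DSGD) [2, 3], each node takes a gradient step and then mixes its model with those of its neighbors. The topology sets two costs. Its degree determines the **per-iteration communication**. Its averaging speed determines the number of **transient iterations**, which pass before DSGD matches the rate of parallel SGD. Topology design is usually posed as a compromise between the two.

Ying et al. [1] found a case that needs no compromise. Cycling through the links of the exponential graph, one per iteration, gives the same convergence bound as using all of them. Later one-peer designs achieve a constant consensus rate [4] or exact averaging for every $n$ [5]. These designs choose their own links.

Suppose instead that the available links form a given graph $G$. The best static symmetric weights [6] and the best i.i.d. gossip [7] are known to solve convex programs, but time-varying weights can be much faster than either. We know of no earlier result that determines, for general $G$, how fast they can be or how many peers they need.

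This paper determines both, through one quantity $\kappa(G)$: the least node congestion with which an expander can be routed in $G$. Our results are as follows.

- Every weight sequence on $G$ has consensus time $\Omega(\kappa)$. A deterministic, periodic, symmetric **one-peer** sequence has consensus time $O(\kappa)$, and it can be constructed in randomized polynomial time (Proposition 1 and Theorem 1).
- The optimal consensus time is $O(\sqrt{\log n}/\Psi)$. This is a Cheeger-type inequality without the usual square, and it is tight on the exponential graph (Theorem 2).
- One-peer graphs achieve periodic **exact averaging** on every network. The period is within $O(\log n)$ of the best for any degree, and within a constant on bounded-degree networks with polynomial diameter or a polynomial bottleneck (Theorem 3).
- If $\kappa>2$, the least transient iteration complexity of DSGD on $G$ with heterogeneous data is $\Theta(n^3\kappa^4)$. The lower bound covers all weight sequences and all constant step sizes (Theorems 4 and 5).

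**Table 1.** Static topologies and optimal one-peer sequences on the same links, with heterogeneous data. Here $D$ is the maximum degree of $G$ and $1-\rho$ is the spectral gap. Static entries are from [1, 10, 11]. Each $\Theta$ in the last two rows includes a lower bound for every degree.

| Network | Ring | 2D torus | Exponential, $n=2^\tau$ | General, $\kappa>2$ |
|---|---|---|---|---|
| Static: consensus time | $\Theta(n^2)$ | $\Theta(n)$ | $\Theta(\log n)$ | $O(\Psi^{-2}\log D)$ |
| Static: transient iters. | $O(n^{11})$ | $O(n^7)$ | $O(n^3\log^4n)$ | $O(n^3/(1-\rho)^4)$ |
| **One-peer: consensus time** | $\Theta(n)$ | $\Theta(\sqrt n)$ | $\Theta(\log n)$ | $\Theta(\kappa)$ |
| **One-peer: transient iters.** | $\Theta(n^7)$ | $\Theta(n^5)$ | $\Theta(n^3\log^4n)$ | $\Theta(n^3\kappa^4)$ |

## 2 Revisiting Decentralized SGD and Related Works

**Problem.** The $n\ge2$ nodes minimize $f=\frac1n\sum_i f_i$, where node $i$ has stochastic gradients of $f_i$. They share a starting point $x^{(0)}$ with $f(x^{(0)})-\inf f\le\Delta$.

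**Network and weights.** The network $G=(V,E)$ is connected and undirected. A *weight matrix on $G$* is nonnegative and doubly stochastic, with $w_{ij}=0$ for distinct non-adjacent $i,j$. A *schedule* is a sequence $W^{(0)},W^{(1)},\dots$ of such matrices. We write $J=\frac1n\mathbf 1\mathbf 1^T$.

A weight matrix is *one-peer* if it is symmetric and each row has at most one nonzero off-diagonal entry. On each link of a matching, it performs a *pair update*
$$(x_i,x_j)\leftarrow\big((1-\alpha)x_i+\alpha x_j,\ \alpha x_i+(1-\alpha)x_j\big),\qquad \alpha=w_{ij}\in[0,1].$$
The update with $\alpha=1$ is a *swap*.

**Decentralized SGD.** With step size $\gamma$ and stochastic gradients $g_j^{(k)}$ of $f_j$ at $x_j^{(k)}$,
$$x_i^{(k+1)}=\sum_j w_{ij}^{(k)}\big(x_j^{(k)}-\gamma g_j^{(k)}\big).$$

**Assumptions.**

**A.1** [Smoothness] Every $\nabla f_i$ is $L$-Lipschitz.

**A.2** [Gradient noise] Given the past, the $g_i^{(k)}$ are independent and unbiased, with variance at most $\sigma^2$.

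**A.3** [Data heterogeneity] $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le b^2$ for all $x$.

**Consensus time.** We use the measure of Koloskova et al. [3]. Cut a possibly random schedule into blocks of length $\tau$. Suppose that for some $p\in(0,1]$, the product $M$ of each block satisfies
$$\mathbb E\|(M-J)x\|^2\le(1-p)\|(I-J)x\|^2\qquad\text{for all }x\in\mathbb R^n.\tag{1}$$
We then say that the schedule has *consensus time* $\tau/p$. For a static $W$ with $\rho=\|W-J\|_2$, taking $\tau=1$ gives $1/(1-\rho^2)$. Let $\tau^\star(G)$ be the infimum of $\tau/p$ over all schedules on $G$, with no limit on the degree.

**Transient iterations.** We measure the error at the models that the nodes hold, and also at their mean $\bar x^{(k)}$:
$$\mathcal E_T=\frac1{nT}\sum_{k<T}\sum_i\mathbb E\|\nabla f(x_i^{(k)})\|^2,\qquad \bar{\mathcal E}_T=\frac1T\sum_{k<T}\mathbb E\|\nabla f(\bar x^{(k)})\|^2.$$
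Fix a large absolute constant $C_0$. The *transient iteration complexity* of a schedule is the least $T_0$ such that, for every $T\ge T_0$, some $\gamma$ guarantees $\mathcal E_T\le C_0\sigma\sqrt{L\Delta/(nT)}$ under A.1–A.3. In reporting it, we treat $L,\Delta,\sigma,b$ as positive constants. Elsewhere, $c$, $C$ and hidden constants are absolute unless stated otherwise.

### 2.1 Related Works

**Topology design.** The designs in [1, 4, 5] select their own links. On a given network, [6] optimizes a static matrix, while [7] and Matcha [8] optimize matrices drawn independently at each iteration. For the best static symmetric matrix, the inverse spectral gap lies between $\Omega(1/\Psi)$ and $O(\Psi^{-2}\log D)$ [9, 10, 11].

**Beyond static weights.** The closest earlier result is due to Chen, Lovász and Pak [12]. They characterize the best mixing time of a lifted Markov chain by a multicommodity flow. A lifting stores many values per node, whereas DSGD stores one. Conductance lower bounds for general local processes appear in [13].

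The time-varying chains of [9] mix in time proportional to the diameter, but are not doubly stochastic at each step. Exact averaging with stochastic weights is known in $O(n)$ rounds on rings [14] and in $O(n^2)$ rounds on connected graphs [15].

**Analysis of DSGD.** Rates for a given topology are studied in [3, 16]. Theorem 4 is a standard analysis of this kind, applied to our schedule. The instance in Theorem 5 combines a slow coordinate with a bias caused by disagreement, as in lower bounds for local SGD [17]. Its new feature is that one instance is hard for every schedule on $G$.

**Flows and routing.** The quantity $\kappa$ is a node-capacitated version of the expander flows of Arora, Rao and Vazirani [18]; see [19] for vertex separators. Theorem 2 uses the chaining method of [18], in a form we learned from [20]. Our construction uses the packet-scheduling theorem of Leighton, Maggs and Rao [21, 22]. Moving values by swaps and then undoing the swaps is a device from routing via matchings [24, 25].

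**Note.** Optimality here is among nonnegative doubly stochastic weights, as in [1]. Our lower bounds do not cover negative weights or algorithms with extra variables, such as gradient tracking.

## 3 Consensus Time of a General Network

The spectral gap describes a single matrix. To bound all schedules at once, we look at the traffic that a schedule sends through each node.

**Flows.** A *flow* assigns nonnegative weights to directed simple paths of $G$, where a single node also counts as a path. The *load* of a node is the total weight of the paths containing it. The *congestion* is the largest load. The *demand matrix* $K$ has $K_{ij}$ equal to the total weight of paths from $j$ to $i$.

Call $K$ *expanding* if it is symmetric and doubly stochastic, and $x^TKx\le\frac12\|x\|^2$ for all $x\perp\mathbf 1$. Define
$$\kappa(G)=\min\{\text{congestion of a flow with an expanding demand matrix}\}.$$
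With one commodity per ordered pair of nodes and variables on the links, this is a semidefinite program of polynomial size. We have $1\le\kappa\le n$, the upper bound coming from $K=J$.

For $S\subseteq V$, let $\partial S$ be the set of nodes outside $S$ with a neighbor in $S$. The *vertex expansion* is $\Psi=\min_{0<|S|\le n/2}|\partial S|/|S|$.

**Proposition 1** (Limit of all schedules). *Every network satisfies $\dfrac1{2\Psi}\le\kappa\le5\tau^\star$.* (Proof is in Appendix A.1.)

The *exponential network* has node set $\mathbb Z_n$ with $n=2^\tau$, and links $\{i,i+2^k\}$ for $0\le k<\tau$.

**Proposition 2** (Exponential network). *The exponential network has $\frac{1}{4\pi}\log_2n\le\kappa\le\log_2n+1$ and $\Psi\ge c/\sqrt{\log n}$.* (Proof is in Appendix A.2.)

**Remark 1.** The one-peer exponential schedule of [1] has consensus time $\log_2n$. By Propositions 1 and 2, no weights on those links improve it by more than a constant factor.

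## 4 One-Peer Graphs Achieve Optimal Consensus and Exact Averaging

Proposition 1 allows every node to use all of its links in every iteration. Our main theorem attains the same bound with one link per node.

**Theorem 1** (One peer is enough). *On every connected network there are $\tau\le C\kappa(G)$ one-peer matrices such that*
$$\big\|W^{(\tau-1)}\cdots W^{(1)}W^{(0)}-J\big\|_2\le\tfrac12.\tag{2}$$
*A randomized algorithm finds them in expected polynomial time. Consequently $\tau^\star(G)=\Theta(\kappa(G))$, and repeating these matrices periodically is optimal among all schedules up to an absolute constant.* (Proof is in Appendix B.)

The construction has two stages. First we round the optimal flow to a bounded-degree expander on $V$, whose edges are paths in $G$ of length and congestion $O(\kappa)$. Then we average across all edges of this expander in $O(\kappa)$ one-peer rounds. In the second stage, nodes have no spare memory for values in transit. We therefore group them into clusters and use idle nodes as buffers.

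**Remark 2.** The competing schedules need only satisfy (1) in expectation, while (2) is deterministic. If positive self-weights are required, replace each $W$ by $(1-\theta)W+\theta I$ with $\theta=1/(8\tau)$. This changes the product by at most $1/4$ in norm.

**Dependence on the bottleneck.** Static weights can need time $\Psi^{-2}$, as on the ring. One-peer schedules remove the square on every network.

**Theorem 2** (Vertex expansion). *Every connected network satisfies*
$$\frac c\Psi\le\tau^\star(G)\le\frac{C\sqrt{\log n}}\Psi .$$
*Up to constants, rings attain the lower bound and exponential networks attain the upper bound.* (Proof is in Appendix C.)

**Periodic exact averaging.** Let $t=t(G)$ be the least $m$ such that some product of $m$ weight matrices on $G$ has all entries at least $1/(2n)$. A deterministic schedule of any degree needs at least $t$ rounds to reach $\|M-J\|_2\le1/(2n)$, and hence to average exactly. Theorem 1 gives $t=O(\kappa\log n)$.

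**Theorem 3** (Exact averaging). *On every connected network, $J$ is a product of $O(t\log n)$ one-peer matrices. If the maximum degree is $D$, it is also a product of $O\big(Dt\log n/\log(t+1)\big)$ one-peer matrices.* (Proof is in Appendix D.)

**Remark 3.** The factor $\log n$ is necessary in general. The complete graph has $t=1$, but one peer needs $\log_2n$ rounds to spread a value to all nodes.

**Remark 4.** If $D$ is bounded and $t\ge n^{\Omega(1)}$, exact averaging takes $\Theta(t)$ rounds. Exactness then costs only a constant factor more than accuracy $1/(2n)$. We have $t\ge\operatorname{diam}G$ and $t+1\ge1/(4\Psi)$ (Appendix D). So this covers bounded-degree networks with polynomial diameter or a polynomial bottleneck, including all bounded-degree planar networks.

## 5 DSGD with One-Peer Graphs

We now show that $\kappa$ also determines how fast DSGD can train on $G$. Each iteration uses one gradient and one weight matrix, including the iterations that only swap.

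**DSGD with the one-peer schedule.**

**Theorem 4.** *Under A.1–A.3, DSGD with the periodic schedule of Theorem 1 and a suitable constant $\gamma$ satisfies*
$$\mathcal E_T+\bar{\mathcal E}_T=O\left(\sigma\sqrt{\frac{L\Delta}{nT}}+\Big(\frac{L\Delta\,(b\kappa+\sigma\sqrt\kappa)}T\Big)^{2/3}+\frac{L\Delta\kappa}T\right).$$
(Proof is in Appendix E.1.)

**DSGD with any schedule.** No choice of weights improves the order of the heterogeneity term.

**Theorem 5.** *Let $\kappa(G)>2$, let $L,\Delta,b>0$, and let $T\ge\kappa\max\{4,\ L\Delta/b^2,\ b/\sqrt{L\Delta}\}$. There is a noiseless problem satisfying A.1–A.3 on which every schedule on $G$ and every $\gamma>0$ give*
$$\mathcal E_T\ge c\Big(\frac{L\Delta\,b\kappa}T\Big)^{2/3}.$$
*If $G$ is vertex-transitive, the same bound holds for $\bar{\mathcal E}_T$.* (Proof is in Appendix E.2.)

The bound holds for each realization of the weights, so it covers random and adaptive schedules. Since $(\kappa/T)^{2/3}\le(nT)^{-1/2}$ exactly when $T\ge n^3\kappa^4$, the two theorems give the following.

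**Corollary 1.** *If $\kappa(G)>2$, the least transient iteration complexity of DSGD over all schedules on $G$ is $\Theta(n^3\kappa^4)$ for heterogeneous data. A one-peer schedule attains it.*

**Remark 5.** Some condition on $\kappa$ is needed, because on the complete graph $W=J$ gives parallel SGD. When $\kappa\le2$, Theorem 4 gives $O(n^3)$. For homogeneous data it gives $O(n^3\kappa^2)$, which we do not claim is optimal.

**No trade-off between communication and convergence.** On the networks of Corollary 1, more peers cannot lower the order of the transient iteration complexity. Table 1 lists examples. For the ring and torus, the lower bounds on $\kappa$ come from $\Psi=O(1/n)$ and $\Psi=O(1/\sqrt n)$. The upper bounds come from routing $J$ along arcs of the ring, and along a row and then a column of the torus.

## 6 Conclusion and Future Works

The equivalence between one peer and many peers, found in [1] for the exponential graph, holds for the consensus time of every network. The same flow quantity determines the optimal consensus time and the optimal transient iteration complexity under heterogeneous data.

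The results are theoretical. Our constants are large and we report no experiments, so a construction with small constants would be valuable. Directed networks remain open. Exact averaging is also not fully settled: on bounded-degree expanders, our bounds are $\Omega(\log n)$ and $O(\log^2n/\log\log n)$.

## Appendix A. Flows in a Network

### A.1 Proof of Proposition 1

**Lemma 1.** *Every convex combination of products of $m$ weight matrices is the demand matrix of a flow with congestion at most $m+1$, whose paths have at most $m+1$ nodes.*

**Proof.** For a single product, give the walk $(i_0,\dots,i_m)$ the weight $\prod_k w^{(k)}_{i_{k+1}i_k}$. By double stochasticity, the walks with $i_k=v$ have total weight $1$ for each $k$ and $v$. Erasing loops keeps the ends of a walk and does not increase any load. Convex combinations preserve both bounds. ∎

Suppose (1) holds. Then $\mathbb E[M^TM]$ is symmetric and doubly stochastic, and its eigenvalues on $\mathbf 1^\perp$ lie in $[0,1-p]$. Its power of order $r=\lceil1/p\rceil$ is therefore expanding. The transpose of a weight matrix is a weight matrix, so Lemma 1 gives $\kappa\le2\tau r+1\le5\tau/p$.

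A path *crosses* $S$ if exactly one of its ends lies in $S$. If the demand matrix $K$ is expanding, the paths crossing $S$ have total weight
$$2\cdot\mathbf 1_S^T(I-K)\mathbf 1_S\ \ge\ |S|(n-|S|)/n.\tag{3}$$
Each of these paths meets $\partial S$. For $|S|\le n/2$ this gives $\kappa|\partial S|\ge|S|/2$. ∎

### A.2 Proof of Proposition 2

Flipping bit $k$ of a node's index adds or subtracts $2^k$, so the network contains a spanning hypercube. By Harper's theorem [28], the $\tau$-dimensional hypercube has vertex expansion at least $c/\sqrt\tau$. Averaging along its $\tau$ directions in turn gives $J$, so $\kappa\le\tau+1$ by Lemma 1.

For $0\le r<\tau$, let $\phi_r(i)=\exp(2\pi\sqrt{-1}\,2^ri/n)$. This vector is orthogonal to $\mathbf 1$, so an expanding $K$ satisfies $\sum_{ij}K_{ij}|\phi_r(i)-\phi_r(j)|^2\ge n$. Each difference has modulus at most $2$. Hence the metric $d(i,j)=\sum_r|\phi_r(i)-\phi_r(j)|$ satisfies
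$$\sum_{ij}K_{ij}\,d(i,j)\ge n\tau/2.$$
Across a link, $d(i,i+2^k)\le\sum_{r<\tau-k}2\pi\,2^{r+k-\tau}<2\pi$. The loads of any flow with demand $K$ therefore sum to at least $n\tau/(4\pi)$. ∎

### A.3 Linking two sets

Put $\Lambda=\lceil1+1/\Psi\rceil$. Since $\Psi\le2$, we have $\Lambda\le5/\Psi\le10\kappa$.

**Lemma 2.** *Let $A,A'\subseteq V$ be disjoint, with $|A|\le|A'|$. The nodes of $A$ can be joined by paths to distinct nodes of $A'$ so that every node lies on at most $\Lambda$ paths.*

**Proof.** Join a source to $A$ and $A'$ to a sink by unit arcs, and give every node capacity $\Lambda$. A finite cut consists of the unit arcs at some $X\subseteq A$ and $X'\subseteq A'$, together with a node set $Z$.

Let $S$ be the set reachable from $A\setminus(X\cup Z)$ in $G-Z$, and let $S'=V\setminus(S\cup Z)$. Then $A\setminus X\subseteq S\cup Z$ and $A'\setminus X'\subseteq S'\cup Z$. Both $\partial S$ and $\partial S'$ lie in $Z$, so $\min(|S|,|S'|)\le|Z|/\Psi$. It follows that $\min(|A\setminus X|,|A'\setminus X'|)\le\Lambda|Z|$.

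The cut thus has capacity $|X|+|X'|+\Lambda|Z|\ge|A|$. An integral maximum flow gives the paths. ∎

## Appendix B. Proof of Theorem 1

### B.1 Cited results

**Packet scheduling** ([21], in the form proved in [22, Sec. 4]). Consider simple paths in a digraph, each with at most $B$ arcs, such that each arc lies on at most $B$ paths. One packet can be sent along each path in total time $O(B)$, with at most $h$ packets crossing any arc at any time. Here $h$ is an absolute constant. After leaving its source, a packet waits at most one step before each arc. The proof uses the local lemma and is made algorithmic by [23].

Splitting each node into an arc gives the version we need.

**(T)** *Suppose simple paths have at most $B$ nodes each, and each node lies on at most $B$ of them. Then the successive nodes of each path can be given integer arrival times $s(0)<s(1)<\cdots$ in $[0,O(B)]$, with gaps at most $4$, so that at most $h$ paths arrive at any node at any time.*

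**Assignment rounding** [26]. Suppose jobs of size at most $\beta$ are split fractionally among admissible machines, with machine loads at most $\beta'$. Then the jobs can be assigned whole to admissible machines, in polynomial time, with loads at most $\beta'+\beta$.

**Cheeger's inequality** [27]. Consider a multigraph with maximum degree at most $D$ and second Laplacian eigenvalue $\lambda$. Let $e(S)$ count the edges leaving $S$. The *edge expansion* is the minimum of $e(S)/|S|$ over nonempty sets containing at most half of the nodes. It lies between $\lambda/2$ and $\sqrt{2D\lambda}$, and an eigenvector sweep finds a set meeting the upper bound.

### B.2 Updating distant pairs

**Lemma 3.** *Let $Q$ be a one-peer matrix on the complete graph on $V$. Suppose its pairs are joined by paths in $G$ with at most $B$ nodes each, and each node lies on at most $B$ of these paths. Then $Q$ is a product of $O(B)$ one-peer matrices on $G$.*

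**Proof.** The pairs are disjoint, so their updates commute and can be executed in any order.

We use the following *basic move*. Suppose $u$ and $v$ are joined by a path with $r$ links. Swap the value of $u$ along the path until it is next to $v$, apply the desired pair update, and undo the swaps. This takes $2r-1$ rounds, and its only net effect is the update on $(u,v)$.

*Step 1: clusters.* We maintain a partition of $V$ into connected clusters. Every pair not yet executed has a *route*: a simple path of at most $B$ clusters that joins the clusters of its two ends. At level $j$, each cluster

- has at least $2^j$ nodes,
- has induced diameter less than $3^j$, and
- lies on at most $B_j=5^jB$ routes.

Singletons satisfy this for $j=0$.

At each level, first execute the pairs whose two ends lie in one cluster. Basic moves do this in $O(3^jB_j)$ rounds, with all clusters working in parallel. If no pair remains, we are done. Otherwise, every remaining route contains at least two clusters.

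To form the next level, let $\ell(X)\le B_j$ be the number of routes through cluster $X$. View $X$ as a job of size $\ell(X)$, whose admissible machines are the adjacent clusters. For each route through $X$, send one unit of this job to a neighbor of $X$ on that route. A cluster $Y$ receives at most $2\ell(Y)\le2B_j$ units. Assignment rounding now gives each $X$ an adjacent cluster $\varphi(X)$ such that
$$\sum_{X:\varphi(X)=Y}\ell(X)\le3B_j\qquad\text{for all }Y.$$

The edges $\{X,\varphi(X)\}$ cover all clusters. A minimal subcover is a disjoint union of stars, each containing at least two clusters. Merge each star, project the routes, and erase loops.

A star with center $Y$ consists of $Y$, possibly $\varphi(Y)$, and some preimages of $Y$. It therefore lies on at most $5B_j$ routes. Its diameter is at most $3(3^j-1)+2<3^{j+1}$. So the three properties hold at level $j+1$.

Stop at the first level with $2^j\ge15h$, after executing its internal pairs. This level is an absolute constant, so we have used $O(B)$ rounds.

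*Step 2: buffers.* In each cluster, fix three disjoint sets of $5h$ nodes, numbered $1,2,3$. For each pair there is a number whose sets contain neither of its two ends. This splits the pairs into three groups, which we handle one after another.

For one group, call the nodes in the corresponding sets *slots*. Label the slots of each cluster by $\mathbb Z_5\times\{1,\dots,h\}$. Apply (T) to the routes. Give the routes that arrive at a cluster at time $s$ distinct slots with first label $s\bmod5$, reserved during $[s,s+4]$. No slot is reserved by two routes at once.

*Step 3: transport.* Take a pair $(u,v)$ with route $X_0,\dots,X_r$, and perform these operations.

- At time $s(0)$, swap $u$ with the route's slot in $X_0$.
- At time $s(i)$, for $1\le i\le r$, swap its slots in $X_{i-1}$ and $X_i$.
- At time $s(r)+1$, apply the prescribed update to its slot in $X_r$ and $v$.

Operations at the same time involve disjoint nodes. Think of the values as written on tokens, which the swaps move. The token of $u$ stays at $u$ until time $s(0)$, and then occupies reserved slots until its update. The token of $v$ never moves. Each update therefore acts on the correct two tokens, and nothing else changes what is written on a token. Finally, undo all swaps in reverse order. Every token returns home, and the net effect is exactly the updates of the group.

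Each operation is a basic move inside one cluster or two adjacent clusters, so it takes $O(1)$ rounds. At any time a cluster takes part in at most $5h$ operations, since each uses one of its slots. Greedy coloring splits simultaneous operations into at most $10h$ batches, within which they use disjoint clusters. The total is $O(B)$ rounds. ∎

### B.3 From a flow to a schedule

Call $S$ *balanced* if $n/4\le|S|\le3n/4$. A flow is *$a$-spreading* if both of the following hold.

- At every node, the paths having an end there have total weight at most $2$.
- For every balanced set, the paths crossing it have total weight at least $an$.

**Lemma 4.** *If $G$ has an $a$-spreading flow of congestion at most $B$, then some product of $O(B+\Lambda)$ one-peer matrices satisfies (2). The hidden constant depends only on $a$.*

**Proof.** Take $B$ to be an integer and put $A=\lceil18/a\rceil$. A family of paths defines a multigraph on $V$, with one edge joining the ends of each path. Single-node paths are ignored.

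*Step 1: sampling.* For each path of weight $\mu$, independently take a Poisson number of copies with mean $A\mu$. The number of sampled paths crossing a balanced set is Poisson with mean at least $18n$. It is below $9n$ with probability at most $e^{-9n/4}$. By a union bound over at most $2^n$ sets, with probability at least $3/4$ every balanced set is crossed at least $9n$ times.

If $N$ is Poisson with mean $\nu\le m$ and $m$ is an integer, Chebyshev's inequality gives
$$\mathbb E\big[N\,\mathbf 1\{N>2m+1\}\big]=\nu\,\mathbb P(N\ge2m+1)\le\frac{\nu^2}{(m+1)^2}\le1.$$
Delete all paths through nodes that lie on more than $2AB+1$ sampled paths. Also delete all paths with an end at a node that is an end of more than $4A+1$ sampled paths. The expected number of deletions is at most $2n$, so there are at most $8n$ with probability at least $3/4$.

With probability at least $1/2$ we thus obtain a multigraph $H$ of degree at most $D_0=4A+1$, in which at least $n$ edges leave every balanced set. Its paths have congestion $O(B)$.

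*Step 2: an expanding core.* Start with $U=V$. While $H[U]$ has second Laplacian eigenvalue below $1/(2D_0)$, use Cheeger's inequality to remove a nonempty set $S$ with $|S|\le|U|/2$ and at most $|S|$ edges to $U\setminus S$.

If $|U|$ ever fell to $3n/4$ or below, then $U$ would be balanced at the first such time. At most $n-|U|<n$ edges would leave it, a contradiction. So the process ends with $|U|>3n/4$, and $H[U]$ has edge expansion at least $1/(4D_0)$.

*Step 3: attaching the other nodes.* By Lemma 2, join the nodes of $V\setminus U$ to distinct nodes of $U$, and add these paths to $H$. The degree grows by at most $1$ and the congestion by at most $\Lambda$. Every cut has a side $S$ with $|S\cap U|\le|U|/2$. For this side,
$$e(S)\ge\frac{|S\cap U|}{4D_0}\qquad\text{and}\qquad e(S)\ge|S\setminus U|-|S\cap U|.$$
Hence $|S|\le(1+8D_0)\,e(S)$, and $H$ has edge expansion $\Omega(1)$.

*Step 4: shortening the paths.* Let $B'=O(B+\Lambda)$ be an integer bound on the congestion. Divide each path into consecutive windows of $B'$ nodes, ignoring an incomplete last window. Each node lies in at most $B'$ windows. By Hall's theorem, the windows have distinct representatives. Cut every path at the representatives of its own windows.

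The pieces have at most $2B'$ nodes. The degree grows by at most $2$ and the congestion by at most $1$. If a path crosses a set, then so does one of its pieces, so the edge expansion does not decrease. The resulting multigraph has bounded degree and, by Cheeger's inequality, second Laplacian eigenvalue $\lambda=\Omega(1)$.

*Step 5: averaging.* Split the edges into $m=O(1)$ matchings. Let $Q_j$ perform the update with $\alpha=1/2$ on the $j$th matching. Each $Q_j$ is an orthogonal projection, and $\sum_j(I-Q_j)$ is half the Laplacian.

For $x_0\perp\mathbf 1$, put $x_j=Q_jx_{j-1}$ and
$$\delta=\|x_0\|^2-\|x_m\|^2=\sum_j\|x_j-x_{j-1}\|^2.$$
Then $\|(I-Q_j)x_0\|\le\|x_0-x_{j-1}\|+\|x_{j-1}-x_j\|\le\sqrt{m\delta}$. Summing the squares gives $\frac\lambda2\|x_0\|^2\le m^2\delta$. Therefore
$$\|Q_m\cdots Q_1-J\|_2^2\le1-\frac\lambda{2m^2}.$$
A constant number of repetitions gives (2). By Lemma 3, each $Q_j$ costs $O(B')$ one-peer rounds. ∎

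**Proof of Theorem 1.** By (3), a flow attaining $\kappa$ is $\frac3{16}$-spreading. Since $\Lambda\le10\kappa$, Lemma 4 gives (2) with $\tau=O(\kappa)$. The periodic schedule satisfies (1) with $p=3/4$, and Proposition 1 gives the matching lower bound.

For the algorithm, solve the semidefinite program to constant accuracy, which affects only the constants in Lemma 4. Decompose the solution into polynomially many paths. Repeat Step 1 until Step 2 ends with $|U|>3n/4$, which takes at most two trials in expectation. The other steps use maximum flows, matchings and the algorithms of Appendix B.1. ∎

## Appendix C. Proof of Theorem 2

The lower bound is Proposition 1. Tightness follows from Theorem 1, with $\kappa\le n$ for rings and Proposition 2 for exponential networks. For the upper bound, put
$$\delta=\tfrac1{160},\qquad s=\tfrac1{640},\qquad k_0=\lfloor\sqrt{2\ln n}\rfloor+1,\qquad B=4\Lambda k_0.$$
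By Lemma 4, it suffices to find a $\delta s^2$-spreading flow of congestion at most $B$.

**Duality.** Call a flow *feasible* if its congestion is at most $B$ and the paths with an end at any given node have total weight at most $2$. By the minimax theorem, it suffices to show the following: for each distribution of a random balanced set $S$, some feasible flow has expected crossing weight at least $\delta s^2n$.

Fix such a distribution and define vectors $v_i=(\sqrt{\mathbb P(S)}\,\mathbf 1\{i\in S\})_S$. Then $\|v_i-v_j\|^2$ is the probability that $S$ separates $i$ from $j$. It is at most $1$, and its mean over all $n^2$ ordered pairs is at least $3/8$.

Call $i,j$ *far* if $\|v_i-v_j\|>s$. It is enough to find a feasible flow of total weight $\delta n$ between far pairs. Suppose there is none. Linear programming duality gives $y,z\in\mathbb R_{\ge0}^V$ with
$$B\sum_iy_i+2\sum_iz_i<\delta n,\qquad y(P)+z_i+z_j\ge1$$
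for every path $P$ whose ends $i,j$ are far. Here $y(P)$ is the sum of $y$ over the nodes of $P$.

Let $U=\{i:z_i\le1/4\}$, so that $|V\setminus U|\le2\delta n$. Define a graph $\Gamma$ on $U$ by joining two nodes when some path $P$ of $G$ between them has $y(P)\le\Lambda/B$. It has two properties.

**(a)** Nodes within $\Gamma$-distance $k_0$ are not far. They are joined by a path with $y(P)\le1/4$, while far nodes of $U$ require $y(P)\ge1/2$.

**(b)** Any two disjoint subsets of $U$ of size $\lceil\delta n\rceil$ are joined by an edge of $\Gamma$. Indeed, the $\lceil\delta n\rceil$ paths of Lemma 2 have total $y$-length at most $\Lambda\sum_iy_i<\Lambda\delta n/B$.

**A large random matching.** Let $g$ be a standard Gaussian vector and put $X_i=\langle g,v_i\rangle$. At least $1/6$ of the ordered pairs have $\|v_i-v_j\|\ge1/2$. Each of them has $|X_i-X_j|\ge1/4$ with probability above $0.6$. So in expectation, at least $n^2/10$ ordered pairs have such a gap.

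Let $M_g$ be the maximal matching chosen greedily, in a fixed order, among the edges of $\Gamma$ with $|X_i-X_j|\ge1/4$. Note that $M_g=M_{-g}$.

From the unmatched nodes of $U$, discard the $\lceil\delta n\rceil-1$ with the smallest values $X_i$ and the $\lceil\delta n\rceil-1$ with the largest. No two remaining nodes have a gap of $1/4$ or more. Otherwise, add the lower one to the low set and the higher one to the high set; property (b) would then contradict maximality.

So at most $2n(4\delta n+2|M_g|)$ ordered pairs have such a gap. Comparing with $n^2/10$ gives $\mathbb E|M_g|\ge n/80$.

**Chaining.** Let $p_i$ be the probability that $i$ is the lower end of an edge of $M_g$. By the symmetry $g\mapsto-g$, it is also the probability that $i$ is the upper end. For $i\in U$ and $0\le k\le k_0$, define
$$F_k(i)=\max_{j:\,\mathrm{dist}_\Gamma(i,j)\le k}(X_j-X_i),\qquad \Phi_k=\sum_{i\in U}p_i\,\mathbb EF_k(i).$$
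By (a), $F_k(i)$ is a maximum of at most $n$ linear functions of $g$, each of norm at most $s$. Hence $\mathbb EF_k(i)\le s\sqrt{2\ln n}$. By the Gaussian Poincaré inequality its variance is at most $s^2$, so its covariance with any indicator is at most $s/2$ in absolute value.

If an edge of $M_g$ has lower end $i$ and upper end $j$, then $F_{k+1}(i)\ge F_k(j)+1/4$. Sum over $M_g$, take expectations, and apply the covariance bound on both sides. For $k<k_0$, this gives
$$\Phi_{k+1}\ge\Phi_k+\frac n{320}-sn=\Phi_k+sn.$$
Since $\Phi_0=0$, we obtain $k_0sn\le\Phi_{k_0}\le sn\sqrt{2\ln n}$. This contradicts the choice of $k_0$. ∎

## Appendix D. Proof of Theorem 3

**Lemma 5.** *Every one-peer matrix on the complete graph on $V$, and every permutation matrix, is a product of $O(t)$ one-peer matrices on $G$.*

**Proof.** Apply Lemma 1 to a product $M$ of length $t$ with entries at least $1/(2n)$. Multiply the weights of the paths from $j$ to $i$ by $1/(nM_{ij})\le2$. This routes $J$ with congestion at most $B=2(t+1)$. In particular $\kappa\le2(t+1)$, as used in Remark 4.

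For each pair $(u,v)$ of the given matrix, join the flow out of $u$ to the reverse of the flow out of $v$, through a uniform intermediate node [29]. After erasing loops, each pair has one unit of flow. The paths have at most $B$ nodes, and the total congestion is at most $B$.

We round as in [30]. Suppose $N>0$ path weights are fractional. Hold fixed the total weight of each pair, and the load of each node lying on more than $2B$ fractional paths. On the fractional weights, these are at most $N/2$ constraints of the first kind and fewer than $N/2$ of the second. So we can move those weights, keeping the constraints, until one more becomes integral.

In the end each pair has one path, and each load has grown by at most $2B$. Lemma 3 now applies. Finally, every permutation is a product of two involutions, each of which is a one-peer matrix on the complete graph. ∎

**An exact schedule on the complete graph.** We use the Simple Base-2 construction of Takezawa et al. [5]. Split $V$ into sets $V_1,\dots,V_r$ whose sizes are the distinct powers of two in the binary expansion of $n$, in decreasing order. Write $V_{>l}$ and $V_{\ge l}$ for the corresponding unions. There are three phases, each of at most $\log_2n$ rounds.

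1. Average within each $V_l$ along the directions of a hypercube.
2. For $l=1,\dots,r-1$, match $V_{>l}$ into $V_l$ and apply pair updates with $\alpha=|V_l|/|V_{\ge l}|$.
3. Repeat phase 1.

To check exactness, suppose that before round $l$ of phase 2, each $V_j$ with $j\ge l$ is constant and the mean over $V_{\ge l}$ is the global mean. Let $y$ be the value on $V_l$ and $\Sigma$ the sum over $V_{>l}$. The new sum over $V_l$ is
$$|V_l|y+\alpha\big(\Sigma-|V_{>l}|y\big)=\alpha\big(|V_l|y+\Sigma\big).$$
So $V_l$ and $V_{>l}$ both have the global mean, and each later set remains constant. By induction, phase 3 produces the global mean everywhere. Applying Lemma 5 to every round proves the bound $O(t\log n)$.

**Bounded degree.** Let $k=\lceil\frac12\log_2(t+1)\rceil$ and $s=2^k$. Divide each phase into blocks of at most $k$ rounds. Since $t=O(n\log n)$, there are $O(\log n/\log(t+1))$ blocks.

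The matchings of one block form components with at most $s$ nodes. In phases 1 and 3, these are subcubes. In phase 2, add the rounds from last to first. Round $l$ attaches nodes of $V_l$, which later rounds of the phase do not touch, so it at most doubles a component.

Partition $G$ into connected cells with between $2s$ and $2s(D+1)$ nodes. To do so, repeatedly cut from a rooted spanning tree a minimal subtree with at least $2s$ nodes, and join the remainder to the last cell. If $n<2s$, use a single cell. Greedy packing of components fills every cell at least halfway until the components run out, so two passes suffice.

In each pass, use Lemma 5 to permute the values of the chosen components into their cells. Execute the block's rounds on these components by Lemma 3, using paths inside the cells, at cost $O(Ds)$ per round. Then invert the permutation. A block costs $O(t+kDs)=O(Dt)$ rounds, which proves the second bound. ∎

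## Appendix E. Convergence of DSGD

Bold letters denote matrices with one row per node, and $\|\cdot\|$ is their Frobenius norm.

### E.1 Proof of Theorem 4

**Consensus bound.** A product $\Pi$ of $j$ consecutive weight matrices contains at least $\lfloor j/\tau\rfloor-1$ full periods. By (2), $\|\Pi-J\|_2\le r_j:=4\cdot2^{-j/\tau}$. Moreover, $\sum_{j\ge1}r_j\le6\tau$ and $\sum_{j\ge1}r_j^2\le12\tau$.

Let $d_k^2=\frac1n\mathbb E\|(I-J)\mathbf x^{(k)}\|^2$. Unrolling the recursion gives
$$(I-J)\mathbf x^{(k)}=-\gamma\sum_{l<k}\big(W^{(k-1)}\cdots W^{(l)}-J\big)(I-J)\mathbf g^{(l)}.$$
By A.1 and A.3, the conditional mean of $(I-J)\mathbf g^{(l)}$ has norm at most $\sqrt n\,b+L\|(I-J)\mathbf x^{(l)}\|$. By A.2, the noise terms are orthogonal in $L^2$. Minkowski's inequality yields
$$d_k\le6\gamma\tau\Big(b+L\max_{l<k}d_l\Big)+\gamma\sigma\sqrt{12\tau}.$$
Put $\zeta=b\tau+\sigma\sqrt\tau$. If $\gamma\le1/(12L\tau)$, induction gives $d_k\le12\gamma\zeta$.

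**Descent bound.** The mean satisfies $\bar x^{(k+1)}=\bar x^{(k)}-\frac\gamma n\sum_ig_i^{(k)}$. Since $\gamma\le1/L$, smoothness gives
$$\mathbb Ef(\bar x^{(k+1)})\le\mathbb Ef(\bar x^{(k)})-\frac\gamma2\mathbb E\|\nabla f(\bar x^{(k)})\|^2+\frac{\gamma L^2}2d_k^2+\frac{\gamma^2L\sigma^2}{2n}.$$
Sum over $k$ and use $\mathcal E_T\le2\bar{\mathcal E}_T+2L^2\max_kd_k^2$. This gives
$$\mathcal E_T+\bar{\mathcal E}_T=O\Big(\frac\Delta{\gamma T}+\frac{\gamma L\sigma^2}n+\gamma^2L^2\zeta^2\Big).$$
Take $\gamma$ to be the minimum of $\frac1{12L\tau}$, $\big(\frac{n\Delta}{L\sigma^2T}\big)^{1/2}$ and $\big(\frac\Delta{L^2\zeta^2T}\big)^{1/3}$, and recall that $\tau=O(\kappa)$. ∎

### E.2 Proof of Theorem 5

**Vectors that no short schedule can mix.** Let $m=\lceil\kappa\rceil-2$. Then $m\ge\kappa/3$ and $m+1<\kappa$. Consider the convex hull of the matrices $(M+M^T)/2$, where $M$ is a product of at most $m$ weight matrices. By Lemma 1, no matrix in this compact set is expanding.

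The minimax theorem therefore gives a symmetric $X\succeq0$ with $X\mathbf 1=0$ and $\operatorname{tr}X=1$, such that $\operatorname{tr}(MX)\ge1/2$ for all these $M$. The matrix $\mathbf v=\sqrt n\,X^{1/2}$, with rows $v_i$, satisfies
$$\sum_iv_i=0,\qquad\sum_i\|v_i\|^2=n,\qquad\langle\mathbf v,M\mathbf v\rangle\ge n/2.\tag{4}$$
If $G$ is vertex-transitive, first average $X$ over the automorphisms of $G$. Then also $\|v_i\|=1$ for all $i$.

**The instance.** Let $\epsilon=(L\Delta bm/T)^{1/3}$. The condition on $T$ gives $\epsilon\le b$, $\epsilon^2\le L\Delta$ and $T\ge4m$. For $w=(u,y)\in\mathbb R^n\times\mathbb R$ and $z\in\mathbb R$, define
$$f_i(w,z)=b\langle v_i,u\rangle+\frac L2H(w)+\phi(z),\qquad H(w)=\frac12\|w\|^2+\frac14y\|w\|.$$
Here $\phi(z)=Lz^2/2$ for $|z|\le\epsilon/L$, and $\phi(z)=\epsilon|z|-\epsilon^2/(2L)$ otherwise.

The function $H$ is nonnegative and continuously differentiable. Away from the origin, its Hessian has norm at most $7/4$. Direct differentiation also gives
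$$\tfrac12\|w\|\le\|\nabla H(w)\|\le\tfrac32\|w\|,\qquad\partial_yH(w)\ge y+\tfrac14\|w\|.\tag{5}$$
Thus A.1 holds, and A.3 follows from (4). Start at $w=0$ and $z=\Delta/\epsilon+\epsilon/(2L)$, so that the initial gap is $\Delta$.

**Small step sizes.** Suppose $\gamma\le\Delta/(2\epsilon^2T)$. All nodes share the same $z$, which moves by at most $\Delta/(2\epsilon)$ in total. Since $\epsilon^2\le L\Delta$, it stays in the region where $\phi'=\epsilon$. Both errors are then at least $\epsilon^2$.

**Large step sizes.** Otherwise put $\eta=\gamma L/2$. Then $\eta T\ge1/4$ and $\gamma Lbm\ge\epsilon/2$. Define
$$a_k=\Big(\frac1n\sum_i\|w_i^{(k)}\|^q\Big)^{1/q},$$
with $q=2$ for the claim on $\mathcal E_T$ and $q=1$ for the claim on $\bar{\mathcal E}_T$. Weight matrices do not increase this norm. Pad each $v_i$ with a zero $y$-coordinate. In both cases, $|\langle\mathbf v,\mathbf w\rangle|/n$ is at most this norm of $\mathbf w$.

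With $M_l=W^{(k+m-1)}\cdots W^{(l)}$, the recursion gives
$$\mathbf w^{(k+m)}=M_k\mathbf w^{(k)}-\sum_{l=k}^{k+m-1}M_l\big(\gamma b\,\mathbf v+\eta\nabla H(\mathbf w^{(l)})\big).$$
Take the inner product with $\mathbf v/n$, and apply (4) and (5):
$$\frac{\gamma bm}2\le a_k+a_{k+m}+\frac{3\eta}2\sum_{l=k}^{k+m-1}a_l.$$
Let $N=\lfloor T/2\rfloor\ge2m$. Summing over $0\le k<N-m$ gives
$$\frac LN\sum_{k<N}a_k\ \ge\ \frac{\gamma Lbm}{8+3\gamma Lm}\ \ge\ \min\Big\{\frac{\gamma Lbm}{16},\frac b6\Big\}\ \ge\ \frac\epsilon{32}.\tag{6}$$
By (5), $\|\nabla f(w,z)\|\ge L\|w\|/4$. With $q=2$, (6) and Jensen's inequality give $\mathcal E_T\ge c\epsilon^2$.

Now let $G$ be vertex-transitive and take $q=1$. By (5), the mean $\bar y_k$ of the $y$-coordinates satisfies
$$\bar y_{k+1}\le(1-\eta)\bar y_k-\eta a_k/4,\qquad\bar y_0=0.$$
Put $Y=\sum_{k<T}|\bar y_k|$, and choose $K\in[N,T-1]$ with $|\bar y_K|\le2Y/T$. Summing the recursion over $k<K$ gives
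$$\frac14\sum_{k<N}a_k\le Y+\frac{|\bar y_K|}\eta\le9Y.$$
By (6), $LY/T\ge c\epsilon$. Since $\|\nabla f(\bar x^{(k)})\|\ge L|\bar y_k|/4$, Jensen's inequality gives $\bar{\mathcal E}_T\ge c\epsilon^2$. Finally, $m\ge\kappa/3$ turns $\epsilon^2$ into the stated bound. ∎
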